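# STEP SIZES IN MIRROR DESCENT INVERSE REINFORCEMENT LEARNING VIA FOUR TEST POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent inverse reinforcement learning moves a policy toward a sequence of noisy estimates of an expert. Its main theorem, due to Han et al. (2022), states that under persistent noise the expected Bregman error vanishes exactly when $\eta_t\to0$ and $\sum_t\eta_t=\infty$. It also gives a lower bound on the online cost and an $\mathcal O(1/T)$ rate. We give a short proof that evaluates the optimality condition of the update at four points. It needs no convex conjugate, no cocoercivity, and no lower recursion for the divergence. Unlike the earlier proofs, it allows the simplex constraint to be active. It also removes a reachability assumption and improves the lower bound on the cost from order $1/T$ to a constant.

## 1 INTRODUCTION

Inverse reinforcement learning (IRL) seeks a reward that explains the behavior of an expert. In regularized IRL, maximizing the reward associated with a policy amounts to minimizing a Bregman divergence to that policy (Jeon et al., 2020). Since the expert is known only through estimates, Han et al. (2022) proposed to take one mirror descent (MD) step toward each estimate. Their Theorem 1 identifies the step sizes for which this procedure converges.

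Their proof adapts the analysis of online MD by Lei & Zhou (2020), which is the simplest earlier argument we know for general mirror maps. Both start from an equality in the dual space. For a policy $\pi_t$ and an estimate $\bar\pi_t$, it reads

$$\nabla\Omega(\pi_{t+1})=(1-\eta_t)\nabla\Omega(\pi_t)+\eta_t\nabla\Omega(\bar\pi_t).\tag{1}$$

Both then derive upper and lower recursions for an expected divergence, using conjugate duality and cocoercivity. On the simplex, however, Equation (1) can fail even for arbitrarily small steps (Appendix B).

We work with the optimality inequality of the constrained update instead. Our main observation concerns summable step sizes. If the iterates converged, we could freeze the error vector at a late time and follow the dual iterates in that one direction. The resulting expectation is linear in the noise, and each step reduces it by at most a fraction $\eta_t$. It therefore cannot tend to zero.

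**Our Contributions.** We reprove Theorem 1 of Han et al. (2022) from first principles.

- We obtain every property of the update that is needed from four substitutions into one inequality (Section 3).
- We prove the equivalence and both bounds for arbitrary positive step sizes, allowing boundary policies and unreachable states (Section 4 and Appendices A.1–A.2).
- As a complement, we show that the rate $1/T$ cannot be improved on the simplex (Proposition 1).

## 2 PRELIMINARIES

**Notation.** Consider a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, initial distribution $\mu$, and discount $\gamma\in[0,1)$. A policy $\pi$ assigns to each state $s$ a point $\pi^s$ of the simplex $\Delta_{\mathcal A}$. Its state transition matrix is $P_\pi$. Its visitation distribution $\rho_\pi(s)=(1-\gamma)\sum_i\gamma^i\Pr_\pi(s_i=s)$ satisfies $\rho_\pi=(1-\gamma)\mu+\gamma\rho_\pi P_\pi$.

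All norms on $\mathbb R^{\mathcal A}$ are equivalent, so the choice of norm affects only constants. We write $\|\cdot\|$ for the $\ell_1$ norm, in which the simplex has diameter at most $2$.

**Regularizer.** Let $D(x\|x')=\Omega(x)-\Omega(x')-\langle\nabla\Omega(x'),x-x'\rangle$. Strong convexity of $\Omega$ and Lipschitz continuity of $\nabla\Omega$ mean that, for some $\omega,L>0$ and all $x,x'\in\Delta_{\mathcal A}$,

$$D(x\|x')\ge\tfrac\omega2\|x-x'\|^2,\qquad\|\nabla\Omega(x)-\nabla\Omega(x')\|_\infty\le L\|x-x'\|.$$

Consequently,

$$\omega\|x-x'\|^2\le\langle\nabla\Omega(x)-\nabla\Omega(x'),x-x'\rangle=D(x\|x')+D(x'\|x)\le L\|x-x'\|^2.\tag{2}$$

In particular $D(x\|x')\le2L\|x-x'\|\le4L$, so the divergences are automatically bounded.

**Online imitation learning.** Given a policy $\pi_1$, random estimated policies $\bar\pi_t$, and deterministic step sizes $\eta_t>0$, the update of Han et al. (2022) is

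$$\pi^s_{t+1}=\operatorname*{argmin}_{x\in\Delta_{\mathcal A}}\ \eta_tD(x\|\bar\pi_t^s)+(1-\eta_t)D(x\|\pi_t^s),\qquad s\in\mathcal S.\tag{3}$$

Let $\mathcal F_t$ be the history before round $t$, which determines $\pi_t$. Given $\mathcal F_t$, the trajectory $\tau_t=(s_i)_{i\ge0}$ is a rollout of $\pi_t$. The online cost and the error relative to the target policy $\pi_*$ are[^1]

$$f_t(\pi,\tau_t)=\sum_{i=0}^\infty\gamma^iD(\pi^{s_i}\|\bar\pi_t^{s_i}),\qquad\mathcal E_t=\mathbb E\Big[\sum_{i=0}^\infty\gamma^iD(\pi_*^{s_i}\|\pi_t^{s_i})\Big].$$

**Sampling model.** We make explicit two conventions of the original analysis. First, the nonrandom target $\pi_*$ is the mean of the estimates in dual coordinates: for all $t$ from some $t_0$ onward,

$$\mathbb E[\nabla\Omega(\bar\pi_t^s)\mid\mathcal F_t]=\nabla\Omega(\pi_*^s),\qquad s\in\mathcal S.\tag{4}$$

Han et al. introduce $\pi_*$ through a limit of means, and use the conditional form (4) when they drop the noise term between their Equations (30) and (31).

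Second, the estimates come from a separate procedure: $\bar\pi_t$ and $\tau_t$ are independent given $\mathcal F_t$. This makes $f_t(\pi_t,\tau_t)$ an unbiased sample of the cost in their Equation (6). We use it only for part (a) below.

Appendix B shows that the theorem is false if either convention is dropped. The estimates need not be independent across rounds or identically distributed.

[^1]: Numbers cited from Han et al. refer to the manuscript version whose convergence analysis is Section 4. We correct two misprints there. The cost has the sign of their Equation (6), which is reversed in their Equation (8). The factor $\gamma^i$, absent from the first formula of their Theorem 1, is restored as in their Lemmas 6 and 7.

## 3 THE MD UPDATE AS A VARIATIONAL INEQUALITY

Fix a state and omit its superscript. Center the dual variables at the target:

$$y_t=\nabla\Omega(\pi_t)-\nabla\Omega(\pi_*),\qquad z_t=\nabla\Omega(\bar\pi_t)-\nabla\Omega(\pi_*).$$

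Then $\|z_t-y_t\|_\infty\le2L$, and Equation (4) says that $\mathbb E[z_t\mid\mathcal F_t]=0$.

The objective in Equation (3) is $\Omega$ plus an affine function, even when $\eta_t>1$. Its minimizer is therefore unique and satisfies

$$\langle y_{t+1}-(1-\eta_t)y_t-\eta_tz_t,\ x-\pi_{t+1}\rangle\ge0\qquad\text{for all }x\in\Delta_{\mathcal A}.\tag{5}$$

We take $x$ to be the previous policy, the estimate, the target, and a translate of the new policy. Let $\delta$ be the smallest positive entry of $\pi_*$ over all states.

**Lemma 1** (Four test points). *The following hold on every sample path.*

*(i)* $\ \omega\|\pi_{t+1}-\pi_t\|\le2L\eta_t$.

*(ii)* $\ \omega\eta_t\|\pi_{t+1}-\bar\pi_t\|\le L\,|1-\eta_t|\,\|\pi_{t+1}-\pi_t\|$.

*(iii)* $\ D(\pi_*\|\pi_{t+1})\le(1-\eta_t)D(\pi_*\|\pi_t)+\eta_t\langle z_t,\pi_t-\pi_*\rangle+B\eta_t^2$, *where $B=4L^2/\omega$.*

*(iv) If $\pi_n$ and $\pi_{t+1}$ are both within $\delta/2$ of $\pi_*$, then $v=\pi_n-\pi_*$ satisfies*

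$$\langle y_{t+1},v\rangle\ge(1-\eta_t)\langle y_t,v\rangle+\eta_t\langle z_t,v\rangle.$$

The proof is in Appendix A.1. Part (iv) holds because, near $\pi_*$, the simplex coincides with a convex cone with apex $\pi_*$. Small feasible displacements from $\pi_*$ can thus be added.

## 4 ANALYSES ON STEP SIZES AND CONVERGENCE

**Main result.** The step size condition is

$$\lim_{t\to\infty}\eta_t=0\qquad\text{and}\qquad\sum_{t=1}^\infty\eta_t=\infty.\tag{6}$$

Han et al. assume that the best expected cost of a fixed policy is positive in the limit $t\to\infty$. We use a lower limit, so the limit need not exist. The proofs are in Appendix A.

**Theorem 1** (Step size characterization). *In the setting of Section 2, suppose that*

$$\ell:=\inf_\pi\,\liminf_{t\to\infty}\,\mathbb E[f_t(\pi,\tau_t)]>0.$$

*Then $\mathcal E_T\to0$ if and only if Equation (6) holds. Moreover:*

*(a) For any step sizes, there is an $n$ such that $\mathbb E[f_T(\pi_T,\tau_T)]\ge\ell/2$ for all $T>n$. In particular, this cost is at least $c/(T-n)$ with $c=\ell/2$.*

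*(b) The choice $\eta_t=4/(t+1)$ gives $\mathcal E_T=\mathcal O(1/T)$.*

As in Han et al., part (a) concerns the cost. The corresponding statement of Lei & Zhou (2020) concerns the error. That version also follows from Lemma 1, although Theorem 1 does not need it.

**Proposition 1** (Sharpness of the rate). *Under the same assumptions, $\eta_t\to0$ implies $\liminf_TT\mathcal E_T>0$.*

**Comparison of proofs.** The original proof of Theorem 1 occupies Lemmas 2–7 of Han et al. The table shows what replaces each part.

| Claim | Earlier argument | Present argument |
|---|---|---|
| Sufficiency and (b) | Equation (1), conjugate divergence, smoothness of $\Omega^*$, cocoercivity | Test at $\pi_t$ and $\pi_*$ |
| Necessity of $\eta_t\to0$ | Equation (1), convergence of the dual iterates | Test at $\bar\pi_t$ |
| Necessity of $\sum\eta_t=\infty$ | Lower recursion for the divergence, exponential estimates | Test at $\pi_{t+1}+v$ |
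| Part (a) | Second-order lower recursion, unrolled and bounded by Cauchy–Schwarz and telescoping | Convexity of the cost |

## 5 RELATED WORKS

**Step size conditions.** Lin & Zhou (2015) characterized convergence of the noisy randomized Kaczmarz method by Equation (6). Lei & Zhou (2020) extended this to unconstrained online MD. Their result covers general smooth losses, which we do not treat. From them we keep two ideas: convergence forces small increments and hence small steps, and a product $\prod_t(1-C\eta_t)$ stays positive for small summable steps. We have not seen the translated test point used to prove necessity.

**Mirror descent.** Lemma 1(i) and (iii) are standard MD estimates (Beck & Teboulle, 2003; Nemirovski et al., 2009), the latter based on the three-point identity of Chen & Teboulle (1993). The resulting scalar recursion is of the type studied by Chung (1954). We claim no novelty for these steps. Without constraints, Equation (1) is a running average of dual variables, a view used by Le Priol et al. (2022). Part (a) rests on the known fact that the dual mean minimizes an expected Bregman divergence in its first argument (Nielsen & Nock, 2009).

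**Visitation distributions.** The proof of Han et al. assumes that all states are reachable in order to pass from trajectories to individual states. We use instead a perturbation bound of Achiam et al. (2017), whose short derivation is included.

## 6 DISCUSSION AND CONCLUSIONS

Theorem 1 follows from the optimality condition of the update, convexity, and the centering of the noise. The shape of the simplex matters only in Lemma 1(iv).

Like the original theorem, our result concerns exact updates and a Lipschitz gradient $\nabla\Omega$. It does not cover Shannon entropy up to the boundary of the simplex, or the approximation errors of a neural implementation.

## A PROOFS

### A.1 PROOF OF LEMMA 1

(i) Put $x=\pi_t$ in Equation (5) and use Equation (2):

$$\omega\|\pi_{t+1}-\pi_t\|^2\le\eta_t\langle z_t-y_t,\pi_{t+1}-\pi_t\rangle\le2L\eta_t\|\pi_{t+1}-\pi_t\|.$$

(ii) Put $x=\bar\pi_t$. The first vector in Equation (5) equals $\eta_t(y_{t+1}-z_t)+(1-\eta_t)(y_{t+1}-y_t)$, so

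$$\omega\eta_t\|\pi_{t+1}-\bar\pi_t\|^2\le(1-\eta_t)\langle y_{t+1}-y_t,\bar\pi_t-\pi_{t+1}\rangle\le L|1-\eta_t|\,\|\pi_{t+1}-\pi_t\|\,\|\pi_{t+1}-\bar\pi_t\|.$$

(iii) Expanding the definition of $D$ gives

$$D(\pi_*\|\pi_{t+1})-D(\pi_*\|\pi_t)=\langle y_{t+1}-y_t,\pi_{t+1}-\pi_*\rangle-D(\pi_{t+1}\|\pi_t).\tag{7}$$

By Equation (5) with $x=\pi_*$, and then by (i), the right side is at most

$$\eta_t\langle z_t-y_t,\pi_{t+1}-\pi_*\rangle\le\eta_t\langle z_t-y_t,\pi_t-\pi_*\rangle+B\eta_t^2.$$

Finally, $\langle y_t,\pi_t-\pi_*\rangle\ge D(\pi_*\|\pi_t)$ by Equation (2).

(iv) Put $x=\pi_{t+1}+\pi_n-\pi_*$, whose entries sum to one. Where $\pi_*(a)=0$, the entry $x(a)$ is a sum of two probabilities. Elsewhere $x(a)\ge\delta-\delta/2-\delta/2=0$. Thus $x\in\Delta_{\mathcal A}$, and Equation (5) is the claim. $\square$

### A.2 PROOF OF THEOREM 1

Write $\rho_t=\rho_{\pi_t}$ and $\rho_*=\rho_{\pi_*}$. Averaging over the trajectory gives

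$$(1-\gamma)\mathcal E_t=\mathbb E\sum_s\rho_t(s)D(\pi_*^s\|\pi_t^s).\tag{8}$$

**Sufficiency and part (b).** Since $\rho_t(s)\le1$ and $\mathcal S$ is finite, it suffices to bound $A_t=\mathbb E[D(\pi_*^s\|\pi_t^s)]$ for each state $s$. Lemma 1(iii) and Equation (4) give

$$A_{t+1}\le(1-\eta_t)A_t+B\eta_t^2,\qquad t\ge t_0.$$

Assume Equation (6) and fix $\varepsilon>0$. Eventually $\eta_t\le\min\{1,\varepsilon/B\}$, and then $A_{t+1}-\varepsilon\le(1-\eta_t)(A_t-\varepsilon)$. The products of these factors tend to zero because $\sum_t\eta_t=\infty$. Hence $\limsup_tA_t\le\varepsilon$, and so $A_t\to0$.

For $\eta_t=4/(t+1)$, let $n=\max\{t_0,3\}$ and $K=\max\{nA_n,16B/3\}$. Then $A_t\le K/t$ for all $t\ge n$ by induction, since

$$A_{t+1}\le\frac{t-3}{t+1}\cdot\frac Kt+\frac{3K}{(t+1)^2}\le\frac K{t+1}.$$

**Part (a).** At each state, the convex function $D(\cdot\|\bar\pi_t)$ has gradient $-z_t$ at $\pi_*$. Therefore

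$$D(\pi_t\|\bar\pi_t)\ge D(\pi_*\|\bar\pi_t)-\langle z_t,\pi_t-\pi_*\rangle.$$

Take the discounted sum along $\tau_t$. For $t\ge t_0$, the last term contributes zero in expectation, because $\mathbb E[z_t\mid\mathcal F_t,\tau_t]=0$ at every state. Thus $\mathbb E[f_t(\pi_t,\tau_t)]\ge\mathbb E[f_t(\pi_*,\tau_t)]\ge\ell/2$ for all large $t$.

**Necessity.** Suppose that $\mathcal E_t\to0$. Let $\mathcal S_*=\{s:\rho_*(s)>0\}$, and define the seminorm $N(X)=\sum_{s\in\mathcal S_*}\mathbb E\|X^s\|$.

*Step 1: from trajectories to states.* We show that

$$N(\pi_t-\pi_*)\to0\qquad\text{and}\qquad\liminf_tN(\bar\pi_t-\pi_*)>0.\tag{9}$$

Let $e_t=\sum_s\rho_t(s)\|\pi_t^s-\pi_*^s\|$. Jensen's inequality and Equation (8) give $\mathbb E[e_t^2]\le2\mathcal E_t/\omega\to0$. Taking $\ell_1$ norms in

$$\rho_t-\rho_*=\gamma(\rho_t-\rho_*)P_{\pi_*}+\gamma\rho_t(P_{\pi_t}-P_{\pi_*})$$

gives $\|\rho_t-\rho_*\|\le e_t/(1-\gamma)$. The first claim now follows from

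$$\rho_*(s)\|\pi_t^s-\pi_*^s\|\le e_t+2\|\rho_t-\rho_*\|\le\frac{3e_t}{1-\gamma}.\tag{10}$$

For the second, bound the cost of a visit to $s$ by $2L\|\bar\pi_t^s-\pi_*^s\|$ if $s\in\mathcal S_*$, and by $4L$ otherwise. Since $\rho_t(\mathcal S\setminus\mathcal S_*)\le\|\rho_t-\rho_*\|$,

$$(1-\gamma)\mathbb E[f_t(\pi_*,\tau_t)]\le2L\,N(\bar\pi_t-\pi_*)+4L\,\mathbb E\|\rho_t-\rho_*\|.$$

The left side has a positive lower limit, and the last term tends to zero.

*Step 2: the steps vanish.* Lemma 1(ii) gives

$$\frac{\omega\eta_t}{1+\eta_t}\,N(\pi_{t+1}-\bar\pi_t)\le L\,N(\pi_{t+1}-\pi_t).\tag{11}$$

By Equation (9), the right side tends to zero, while $N(\pi_{t+1}-\bar\pi_t)$ has a positive lower limit. Hence $\eta_t\to0$. Equation (11) also shows that $N(\pi_{t+1}-\pi_t)>0$ for all large $t$. So $N(\pi_n-\pi_*)>0$ for infinitely many $n$.

*Step 3: their sum diverges.* Suppose not, so that $r_t=\sum_{k\ge t}\eta_k\to0$. By Lemma 1(i) the policies converge on every path, and by Equation (9) their limit on $\mathcal S_*$ is almost surely $\pi_*$. Thus $\|\pi_t^s-\pi_*^s\|\le2Lr_t/\omega$ almost surely for $s\in\mathcal S_*$.

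Choose $n\ge t_0$ with $r_n\le1/2$, $\,2Lr_n/\omega\le\delta/2$, and $N(\pi_n-\pi_*)>0$. Fix a state of $\mathcal S_*$ at which $v=\pi_n-\pi_*$ is not almost surely zero, and set

$$m_t=\mathbb E\langle y_t,v\rangle.$$

For every $t\ge n$, Lemma 1(iv) applies and $v$ is $\mathcal F_t$-measurable. Hence $m_{t+1}\ge(1-\eta_t)m_t$. Equation (2) gives $m_n\ge\omega\,\mathbb E\|v\|^2>0$, so

$$m_T\ge m_n\prod_{t=n}^{T-1}(1-\eta_t)\ge(1-r_n)\,m_n\ge m_n/2\qquad\text{for all }T\ge n.$$

But $|m_T|\le2L\,N(\pi_T-\pi_*)\to0$. This contradiction completes the proof of Theorem 1. $\square$

### A.3 PROOF OF PROPOSITION 1

If $\sum_t\eta_t<\infty$, then $\pi_t$ converges on every path by Lemma 1(i). By Equation (8), $\mathcal E_t$ is the expectation of a bounded continuous function of $\pi_t$, so it converges. Its limit is positive by Theorem 1.

Otherwise $\mathcal E_t\to0$, and Equations (9)–(11) apply. Below, $c$ and $C$ are positive constants independent of $t$, and $C$ may increase from line to line. At a fixed state, write $D_t=D(\pi_*\|\pi_t)$ and $g_t=y_{t+1}-(1-\eta_t)y_t-\eta_tz_t$. Lemma 1(i) gives $\|g_t\|_\infty\le C\eta_t$.

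If $\pi_t$ and $\pi_{t+1}$ are both within $\delta/2$ of $\pi_*$, then $\langle g_t,\pi_t-\pi_*\rangle\ge0$ by Lemma 1(iv) with $n=t$. If not, $D_t+D_{t+1}\ge\omega\delta^2/8$. In both cases,

$$\langle g_t,\pi_t-\pi_*\rangle\ge-C\eta_t(D_t+D_{t+1}).$$

Equations (2) and (7) give $\langle y_t,\pi_t-\pi_*\rangle\le2LD_t/\omega$ and

$$D_{t+1}=D_t+D(\pi_t\|\pi_{t+1})+\langle g_t+\eta_tz_t-\eta_ty_t,\ \pi_t-\pi_*\rangle.$$

Take expectations and sum over $\mathcal S_*$, writing $b_t=\sum_{s\in\mathcal S_*}\mathbb E[D_t]$. By Equation (11) and Jensen's inequality, the terms $D(\pi_t\|\pi_{t+1})$ contribute at least $c\eta_t^2$ for large $t$. Therefore

$$(1+C\eta_t)\,b_{t+1}\ge(1-C\eta_t)\,b_t+c\eta_t^2.$$

Once $C\eta_t\le1$, this yields $b_{t+1}>0$ and

$$b_{t+1}\ge b_t-2C\eta_tb_t+\tfrac c2\eta_t^2\ge b_t-\kappa b_t^2,\qquad\kappa=2C^2/c.$$

Since $b_t\to0$, eventually $1/b_{t+1}\le1/b_t+2\kappa$. Hence $\liminf_TTb_T>0$. By Equations (2) and (10), $b_T$ is at most a constant times $\mathbb E[e_T^2]\le2\mathcal E_T/\omega$, which proves the claim. $\square$

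## B EXAMPLES ON THE SAMPLING MODEL AND THE CONSTRAINT

These examples are not used in the proofs. In the first two paragraphs there are two actions. We identify a distribution with a number $p\in[0,1]$ and take $\Omega(p)=p^2/2$ and $\pi_*=1/2$.

**A limit of means cannot replace Equation (4).** Take one state, $\gamma=0$, and $\eta_t=4/(t+1)$. Since $\eta_3=1$, each $\pi_T$ with $T\ge4$ is a convex combination of $\bar\pi_3,\dots,\bar\pi_{T-1}$. Let $Z_t$ be independent and uniform on $\{1/4,3/4\}$.

- If $\bar\pi_t=Z_1$ for all $t$, then $\mathcal E_T=1/32$, so sufficiency fails.
- If $\bar\pi_t=Z_t+t^{-1/4}/4$, then $\mathcal E_T\ge T^{-1/2}/32$, so part (b) fails even for independent estimates.

In both cases $\mathbb E[\bar\pi_t]\to\pi_*$ and $\ell=1/32$.

**Part (a) needs a separate rollout.** Take two states, uniform $\mu$, $\gamma=0$, $\pi_1^s=3/4$, and $\eta_t=4^{-t}$. Set $\bar\pi_t^s=\pi_t^s$ at the initial state of $\tau_t$, and $\bar\pi_t^s=1-\pi_t^s$ at the other state. Equation (4) holds. Each step multiplies $\pi_t^s-1/2$ by $1$ or $1-2\eta_t$ according to a fair coin. The variance of $\pi_t^s$ therefore has a positive limit, and $\ell>0$. Yet $f_t(\pi_t,\tau_t)=0$ for every $t$.

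**The constraint can be active for small steps.** Take the exponential regularizer $\Omega(x)=\sum_ax_a(e^{x_a}-e)$ used by Han et al. The entries of its gradient are $h(x_a)$, where $h(u)=(1+u)e^u-e$ is increasing and strictly convex on $[0,1]$. Let $\pi_t=(1,0,0)$, $\bar\pi_t=(0,1,0)$, and $0<\eta<1$. Suppose that some $x\in\Delta_{\mathcal A}$ satisfied Equation (1), even up to an additive constant $\lambda$:

$$h(x_a)+\lambda=(1-\eta)h(\pi_t(a))+\eta h(\bar\pi_t(a)),\qquad a=1,2,3.$$

The third coordinate forces $\lambda\le0$. Strict convexity then gives $x_1>1-\eta$ and $x_2>\eta$, which is impossible. So Equation (1) fails here, while Equation (5) remains valid.
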